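# How to Minimize Maximum Regret When Only Choices Are Remembered

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker chooses repeatedly between two actions with unknown payoff distributions on $[0,1]$. She remembers all of her past choices but only her most recent payoff.

She can attain the minimax regret of a decision-maker with perfect memory if and only if her discount factor is at most $(\sqrt{17}-3)/2\approx0.56$. In this range her last three choices suffice.

As she becomes patient, her minimax regret is asymptotically equal to that of someone who has perfect memory but must run a randomized trial and then commit to one action. Forgetting payoffs preserves the order of minimax regret and strictly raises its leading constant.

JEL classification: D81, D83.

Keywords: Two-armed bandit, minimax regret, action memory, herding, sequential trials.

## 1 Introduction

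Choices often leave a better record than their consequences. A firm knows which supplier it used in each past year long after it has forgotten how satisfied it was. Someone in this position can still learn, because a choice that responds to the latest payoff preserves that payoff. However, she cannot preserve anything unless she is willing to change her action. We ask how much regret this causes.

The question comes from Schlag (2003), who studies minimax regret in discounted bandits. For two actions he attains minimax regret with two rounds of memory for discount factors $\delta$ up to $(\sqrt5-1)/2\approx0.62$. He also introduces rules with $n$ round *action memory*, which recall $n$ actions and a single payoff. Two rounds of action memory suffice up to $\delta_0\approx0.544$ and fail between $\delta_0$ and $0.62$. About longer action memory he shows only that it fails at the one point $\delta=(\sqrt5-1)/2$. We let the decision-maker remember her entire sequence of actions and consider all discount factors.

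Our first result is that action memory attains minimax regret if and only if $\delta\le\delta^*:=(\sqrt{17}-3)/2\approx0.562$. Three rounds are enough throughout this range. So a third remembered action extends the range and no further action does. The difficult part concerns $\delta>0.62$, where no formula for minimax regret or for a worst case prior is available. We show that Bayesian optimality and action memory together force a rigid form of behavior, and that nature can exploit any rule of this form.

Our second result identifies the cost for a patient decision-maker. Call a rule a *trial* if it tosses a fair coin between the actions until some stopping time and then keeps one action forever. As $\delta\to1$, the ratio of minimax regret under action memory to minimax regret among trials with perfect memory tends to one. Both are at least $(0.335+o(1))\sqrt{1-\delta}$, and we give explicit upper and lower bounds on the constant that both evaluate numerically to $0.336$. Unrestricted minimax regret is eventually below $\frac13\sqrt{1-\delta}$.

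Limited memory in bandits goes back to Robbins (1956) and Cover and Hellman (1970). They restrict the size of memory, while action memory restricts its content. Hirshleifer and Welch (2002) study Bayesians who recall actions but not signals. The loss of information when choices stop responding to signals is the herding of Banerjee (1992) and Bikhchandani et al. (1992). Smith et al. (2021) relate it to optimal experimentation by a Bayesian planner. Testing followed by commitment is studied by Vogel (1960), Anscombe (1963) and Bather and Simons (1985), and Garivier et al. (2016) show that it is suboptimal for Gaussian bandits with a finite horizon. In that literature commitment is imposed, whereas here it results from forgetting. We know of no earlier analysis of minimax regret under unbounded action memory.

Section 2 contains the model. Section 3 determines when minimax regret is attainable. Section 4 treats patient decision-makers. The appendix supplies the bound for perfect memory.

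## 2 Decision Problems, Rules and Memory

There are two actions, $a$ and $b$. A *decision problem* $D$ gives each action $c$ a payoff distribution on $[0,1]$ with mean $\pi_c$. In round $n$ the decision-maker chooses $a_n$ and observes an independent draw $x_n$ from its distribution. Given $\delta\in(0,1)$, the *regret* of a rule $\phi$ is
$$L_\phi(D)=\max\{\pi_a,\pi_b\}-(1-\delta)\sum_{n\ge1}\delta^{n-1}E\pi_{a_n}.$$
Let $V=\inf_\phi\sup_DL_\phi(D)$, with the infimum over all randomized rules. A rule *attains minimax regret* if its maximal regret is $V$. In a *Bernoulli* problem every payoff is $1$ (a success) or $0$ (a failure). We identify such a problem with $(\pi_a,\pi_b)$.

A rule has *action memory* if its choice probabilities after $(a_1,x_1,..,a_m,x_m)$ do not depend on $x_1,..,x_{m-1}$. It has *$n$ round action memory* if they are a function only of $x_m$ and the last $n$ actions (all actions if $m<n$). Let $V^A$ be the infimum of maximal regret over action memory rules.

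A rule for Bernoulli problems extends to all problems by treating payoff $x$ as a success with probability $x$. This is the Bernoulli equivalent extension of Schlag (2003). It preserves action memory and makes regret depend on the means only. So upper bounds need only be checked on Bernoulli problems.

On Bernoulli problems an action memory rule is a mixture of deterministic rules $f(h,x)$, where $h$ is the sequence of past actions and $x$ is the last payoff. To see this, draw the choice at each pair $(h,x)$ in advance and note that no pair occurs twice. Our negative results hold for every such mixture, and hence also when a random seed can be remembered.

We use the following part of Proposition 1 in Schlag (2003), which builds on Berry and Fristedt (1985).

**Proposition 1** *There is a prior $Q$ on Bernoulli problems, invariant under exchanging the actions, with $\min_\phi\int L_\phi\,dQ=V$. Hence any $\phi$ that attains minimax regret is Bayesian optimal under $Q$ and satisfies $L_\phi=V$ almost surely under $Q$.*

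We call $Q$ a *worst case prior*. Let $Q_0$ put equal weight on $(1,0)$ and $(0,1)$.

For $p>q$ let $B(p,q)$ be the sum, over the two problems $(p,q)$ and $(q,p)$, of $\sum_n\delta^{n-1}P(a_n\text{ is the worse action})$. Put
$$\rho(p,q)=(p-q)B(p,q).$$
Average regret over these two problems is $(1-\delta)\rho/2$. Round one shows that $B\ge1$, so $V\ge(1-\delta)/2$. Throughout we write
$$y=1-p,\qquad z=\frac{\delta}{1-\delta}.$$

A *search rule* follows a fixed sequence of actions until the first success and then keeps the successful action forever. Suppose the sequence alternates. If it starts with the worse action, the expected discounted number of choices of the worse action is
$$N=\frac{1+qz}{1-\delta^2y(1-q)}.\tag{1}$$
If it starts with the better action, this number is $\delta yN$.

**Lemma 2** *Let $(p,q)$ and $(q,p)$ be equally likely. Suppose only failures have occurred, $i$ with $a$ and $j$ with $b$, where $i-j\in\{0,1\}$. Then alternation, starting with $b$ if $i>j$, is an optimal continuation among search rules.*

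**Proof.** Suppose $ab$ appears in the sequence after $i'$ entries $a$ and $j'$ entries $b$, past rounds included. Replacing it by $ba$ changes expected payoff by a positive multiple of
$$(p-q)(1-\delta+\delta p)(1-\delta+\delta q)\left[(1-q)^{i'}(1-p)^{j'}-(1-p)^{i'}(1-q)^{j'}\right].$$
This is nonnegative if $i'\ge j'$. The same holds with the actions exchanged. If both actions appear infinitely often, finitely many such swaps make any initial segment alternate. Such sequences are dense and payoff is continuous in the sequence. ■

## 3 Attaining Minimax Regret

Note that $\delta^*$ is the positive solution of $2\delta-1=1-\delta-\delta^2$.

### 3.1 Necessary Conditions

In this subsection $\phi$ is a mixture of deterministic action memory rules that attains minimax regret, and $Q$ is a worst case prior. Almost every component $f$ of $\phi$ is Bayesian optimal under $Q$, and we discard the others. When discussing a given $f$ we call its first action $a$.

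Regret never exceeds $|\pi_a-\pi_b|$, so $|\pi_a-\pi_b|\ge V$ almost surely under $Q$. Bayesian optimality has two consequences at any history $H$ of positive probability.

(F1) If the posterior probability that $c$ is the worse action is below $(1-\delta)V/2$, then $f$ chooses $c$. Indeed, a single choice of the other action causes more regret than choosing $c$ forever.

(F2) Suppose $f$ *commits* to $a$ after $H$, meaning that it chooses $a$ from then on whatever the payoffs. Then for every Borel set $I$,
$$E\left[(\pi_a-\pi_b)1_{\{\pi_a\in I\}}\mid H\right]\ge0 .$$
Indeed, the posterior mean of $\pi_a-\pi_b$ must stay nonnegative, since otherwise choosing $b$ forever would be better. The later payoffs reveal $\pi_a$, so martingale convergence gives the inequality. The same holds with the actions exchanged.

We now go through the possible forms of $Q$. The first step refines the expansion around $Q_0$ used by Schlag (2003).

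**Lemma 3** *If $Q=Q_0$ then $\delta\le\delta^*$.*

**Proof.** Here $V=(1-\delta)/2$, so $\rho\le1$. Bayesian optimality gives $f(a,0)=b$ and $f(a^m,1)=a$ for all $m$. Let $n\ge2$ be the least number with $f(a^n,0)=b$, and let $n=\infty$ if there is none. After an initial success $f$ keeps $a$ through round $n$. Hence
$$B_f(1,q)\ge1+q\,\frac{\delta-\delta^n}{1-\delta}.$$

Now consider $(p,0)$ and $(0,p)$. In $(p,0)$, an initial failure leads to $b$ in round two. An initial success and a failure in round $n$ lead to $b$ in round $n+1$. In both problems the history $(a,0,b,0)$ has probability $y$, and in one of them the next choice is wrong. Hence
$$B_f(p,0)\ge1+y(\delta+\delta^2+p\delta^n).$$
Let $t$ be the mean of $\delta^n$ under $\phi$. Letting $q\to0$ and $y\to0$ in $\rho\le1$ gives $2\delta-1\le t\le1-\delta-\delta^2$. ■

Call a Bernoulli problem *interior* if both means lie in $(0,1)$. It has *type 0* if one mean is $0$ and the other lies in $(0,1)$. It has *type 1* if one mean is $1$ and the other lies in $(0,1)$. We say that $Q$ *charges* a set if it gives the set positive probability.

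**Lemma 4** *If $Q$ charges the interior problems, then it charges type 0 and every component $f$ is a search rule.*

**Proof.** If both actions were chosen infinitely often, the posterior probability of the better one would tend to one, contradicting (F1). So almost surely one action is eventually chosen forever.

In an interior problem, a sequence of actions $hccc\ldots$ has probability zero unless $f(hc^m,0)=f(hc^m,1)=c$ for all large $m$. So conditional on the problem being interior, $f$ almost surely commits.

Suppose $f$ commits to $c$ after $H$, and let $d$ be the other action. Let $r$ be the essential infimum of $\pi_c$ under $Q$ restricted to interior problems. By symmetry it is also that of $\pi_d$. Let $I=(0,1)\cap(0,r+V)$.

Interior problems with $\pi_c\in I$ have positive posterior probability. Almost surely they satisfy $\pi_c-\pi_d<V$, and hence $\pi_c<\pi_d$. Problems with $\pi_c\in I$ and $\pi_d=1$ also satisfy $\pi_c<\pi_d$. By (F2) the posterior must therefore charge $\{\pi_c\in I,\ \pi_d=0\}$. So $Q$ charges type 0, and $H$ contains no success of $d$.

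If $f$ ever left an action that had been successful, then with positive probability the problem would be interior and both actions would yield a success. The rule would later commit, which we have just excluded. ■

**Lemma 5** *Suppose $Q$ charges types 0 and 1 but not the interior problems. Then every component $f$ behaves as follows.*

*(i) After a failure in round one it continues as a search rule, starting with $b$.*

*(ii) $f(a^m,1)=a$ for all $m$.*

*(iii) Suppose it succeeds in round one and later tries $b$. If $b$ fails at once, it commits to $a$. Otherwise it keeps $b$ at least until $b$ fails.*

**Proof.** Almost surely under $Q$, if one action has had a success and the other a failure, then the former is better. If one action has had only failures, then every sequence of payoffs from the other has positive probability, because type 0 is charged.

(i) Consider alternating search starting with $b$. By Lemma 2 it is optimal conditional on the worse mean being $0$. It has no regret conditional on type 1, where choosing $a$ has positive regret. So $f$ chooses $b$. The two remarks above show that it commits at the first success.

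(ii) After $m$ successes of $a$, consider the following plan: keep $a$ until it fails, try $b$, and then choose $b$ forever if it succeeds and $a$ forever otherwise. Conditional on $\pi_b=0$, this plan is strictly better than any continuation that switches at once.

Within type 1, the problems $(1,q)$ and $(q,1)$ have posterior weights in the ratio $1:q^m$. Take any deterministic continuation and the action it chooses after $s$ further successes. This action is wrong in one of the two problems, and there these successes have probability at least $q^s$. So the weighted discounted number of wrong choices is at least $\sum_{s\ge0}\delta^sq^{m+s}$. Our plan achieves this bound. Hence switching at once is not optimal.

(iii) By (ii), $a$ has failed before $b$ is tried. The claim follows from the two opening remarks and from the fact that type 1 is charged. ■

**Proposition 6** *If $\delta>\delta^*$ then no action memory rule attains minimax regret.*

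**Proof.** Suppose $\phi$ does. By Lemma 3, $Q\ne Q_0$.

The prior $Q$ charges type 0. Otherwise, by Lemma 4, the better mean would be $1$ almost surely. The rule that stays after a success and switches after a failure has $\rho(1,q)=(1-q)/(1-\delta q)$, which is below $1$ for $q>0$. This would give $V<(1-\delta)/2$.

If we modify $\phi$ so that $\rho$ weakly decreases everywhere, then by Proposition 1 the prior $Q$ is still concentrated on maximizers of $\rho$. In particular, after any such modification some $(p,0)$ with $0<p<1$ maximizes $\rho$. Put
$$A=\frac{1+\delta y}{1-\delta^2y}=1+\frac{(\delta+\delta^2)y}{1-\delta^2y}.$$

*Step 1: $Q$ charges the interior, or does not charge type 1.* Every component is then a search rule. In the first case this is Lemma 4. In the remaining case a success identifies the better action, and all further payoffs from that action have positive probability. By Lemma 2 we may assume alternation. For $0<y<1$, (1) gives
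$$\rho(p,0)=(1-y)A<(1-y)(1+yz)=\rho(1,y),$$
a contradiction. So Lemma 5 applies from here on.

*Step 2: formulas for regret.* By Lemma 2 we may assume that search alternates after $(a,0,b,0)$. Let $1=n_1<n_2<\dots$ be the numbers $n$ with $f(a^n,0)=b$, where missing terms are $\infty$. Let $t_j$ be the mean of $\delta^{n_j}$ under $\phi$ and let $t_0=1$. Then $t_1=\delta$ and $t_{j+1}\le\delta t_j$. Define
$$M(p)=\sum_{j\ge2}t_jp^{j-1}(1-p)=py\,\Gamma(p),\qquad\text{where }\Gamma(p)=\sum_{j\ge0}t_{j+2}p^j .$$
When the first action has mean $p$, $M(p)$ is the discounted probability of an initial success followed at some point by a first switch. All nonconstant coefficients of $(1-\delta p)\Gamma(p)$ are nonpositive. Hence
$$(1-\delta p)\Gamma\le\delta^2,\qquad(1-\delta p)\Gamma'\le\delta\Gamma.\tag{2}$$

Compare $\phi$ with alternating search, using Lemma 5. A switch away from the better action adds at least $1+\delta q$ discounted wrong choices. A switch away from the worse action saves at most $1+pz$. So
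$$B(p,q)\ge(1+\delta y)N+(1+\delta q)M(p)-(1+pz)M(q),\tag{3}$$
with equality if $q=0$ or $p=1$. In particular,
$$\rho(p,0)=pA+pM(p),\qquad(1-\delta)\rho(1,q)=\sum_{j\ge0}(t_j-t_{j+1})q^j(1-q).$$
Differentiating in $p$ shows that
$$(pA)'\text{ has the sign of }(1+\delta)A-pz,\qquad(pM)'\ge0\text{ for }p\le\tfrac12.\tag{4}$$

*Step 3: $\delta\le9/11$.* For $p\le1/2$ we have $pz\le9/4$ and, since $\delta>0.56$,
$$(1+\delta)A\ge\frac{(1+\delta)(1+\delta/2)}{1-\delta^2/2}>\frac94.$$
By (4), every maximizer $(p,0)$ has $p>1/2$.

For $q\ge1/2$, the derivative of $q^j(1-q)$ is $-1$ if $j=0$ and nonpositive if $j=1$. It is at most $1/4$ if $j\ge2$: for $j=2$ it equals $2q-3q^2$, and for $j\ge3$ its maximum on $[0,1]$ is $\left(\frac{j-1}{j+1}\right)^{j-1}$. So the derivative of $(1-\delta)\rho(1,q)$ is at most $-(1-\delta)+\delta^2/4<0$. Every maximizer $(1,q)$ therefore has $q<1/2$.

It follows that after $m-1$ successes and one failure of $a$, the posterior probability that $a$ is better tends to one as $m\to\infty$. By (F1) and Lemma 5(ii), $f$ commits to $a$ after enough successes. This contradicts (F2) with $I=(0,1/2)$, since $\pi_a\in I$ has positive posterior probability and implies $\pi_b=1$.

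*Step 4: $\delta>9/11$.* Now $z>9/2$. We show that no $(p,0)$ with $0<p<1$ is a maximizer. Let $p_0=\min\{1/2,3/z\}$.

If $p\le p_0$, then $(1+\delta)A>3\ge pz$. By (4), $\rho(p,0)$ has positive derivative.

If $p\ge\delta$, then $pz>3.6$ and $(1+\delta)A\le2(1+y)/(1-y)<3$, so $(pA)'<0$. Unless $M\equiv0$, (2) gives
$$\frac{(pM)'}{pM}\le\frac2p-\frac{1-\delta}{y(1-\delta p)}\le\frac2\delta-\frac1{1-\delta^2}<0 .$$
So $\rho(p,0)$ has negative derivative.

If $p_0\le p\le\delta$, then nature gains by raising $q$. By (3), at $q=0$,
$$\frac{\partial\rho}{\partial q}\ge pA\left(z-\frac{\delta^2y}{1-\delta^2y}\right)-A-(1-\delta p)M(p)-pt_2(1+pz).$$
Using $p\le1-\delta^2y$, $t_2\le\delta^2$ and (2), the right side is at least
$$A(pz-1-y)-\delta^2p(1+y+pz).$$
Since $pz\ge9/4>1+y$, we may replace $A$ by its lower bound $1+(\delta+\delta^2)y$. Expanding gives
$$\frac{\partial\rho}{\partial q}\ge G(y):=y(1-y)z(\delta+2\delta^2)-(1-\delta)-y(1+2\delta+2\delta^2+\delta y).$$
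The function $G$ is concave, so it suffices to check the possible endpoints.

- At $p=\delta$ we have $pz>3.6$, so $G/y\ge5.2\delta^2+0.6\delta-2>0$.
- At $p=1/2$ we have $pz>9/4$, so $G/y\ge2.5\delta^2+1.75\delta-3>0$.
- At $p=3/z\le1/2$ we have $G/y\ge4\delta^2+2\delta-3>0$.

This completes the contradiction. ■

### 3.2 Sufficient Conditions

The proof of Lemma 3 suggests a rule: search, but give an initial success one chance of being reconsidered.

**Proposition 7** *Let $\phi^*$ choose each action with probability $1/2$ in round one and repeat its action after every success. After a failure let it*

- *switch if only one round has been played or if the last two actions differ,*
- *switch with probability $\lambda=(2\delta^*-1)/(\delta^*)^2\approx0.39$ if exactly two rounds have been played, both with the same action,*
- *repeat its action otherwise.*

*The Bernoulli equivalent extension of $\phi^*$ has three round action memory and attains minimax regret for all $\delta\le\delta^*$.*

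**Proof.** The rule is symmetric, so it suffices to show $\rho\le1$. For a fixed rule $B$ is nondecreasing in $\delta$, so let $\delta=\delta^*$. Put $t=\lambda\delta^2=2\delta-1=1-\delta-\delta^2$.

The rule is alternating search, except that it may switch in round three and then search again. Therefore
$$B=N\left(1+\delta y+tpy+t\delta yq(1-q)\right)-t(1+z)q(1-q).$$
We have $N\le(1+qz)/(1-\delta^2y)$ and
$$\frac{1+\delta y+tpy}{1-\delta^2y}=1+y+\frac{(1-\delta)^2y^2}{1-\delta^2y}\le1+y+0.29y^2 .$$
Moreover $t(1+z)=z-1<0.29$ and $t\delta(1+z)/(1-\delta^2)<0.24$. Hence
$$\begin{aligned}B&\le(1+qz)(1+y+0.29y^2)+0.24yq-(z-1)q(1-q)\\&\le1+y+q+0.29(y^2+q^2)+1.91yq .\end{aligned}$$
With $s=y+q$ we obtain $\rho=(1-s)B\le(1-s)(1+s+s^2)\le1$. ■

**Corollary 8** *Minimax regret can be attained with action memory if and only if $\delta\le(\sqrt{17}-3)/2$. Whenever it can, three rounds of action memory suffice.*

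By Proposition 11(ii) of Schlag (2003), two rounds do not suffice for $\delta_0<\delta\le\delta^*$.

## 4 Patient Decision-Makers

Write $\varepsilon=1-\delta$ and $\Delta=\pi_a-\pi_b$. Let $\sigma_n=1$ if $a_n=a$ and $\sigma_n=-1$ otherwise. Then
$$L=\tfrac12(|\Delta|-\Delta J),\qquad\text{where }J=\varepsilon\sum_{n\ge1}\delta^{n-1}E\sigma_n .$$
In a Bernoulli problem call $\xi_n=\sigma_n(2x_n-1)\in\{-1,1\}$ the *signal* of round $n$. Signals are i.i.d. with mean $\Delta$ in two situations. One is when actions are chosen by a fair coin, whatever the problem. The other is when $\pi_a+\pi_b=1$, whatever the rule.

### 4.1 Action Memory and Trials

A *trial* chooses by a fair coin in rounds $1,..,\tau$ and then chooses $d\in\{-1,1\}$ forever. The stopping time $\tau$ and the decision $d$ may be randomized and may use the entire history. Regret is
$$R=\tfrac12\left(|\Delta|-\Delta E[\delta^\tau d]\right).\tag{5}$$
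Let $V^T$ be the infimum of maximal regret over trials.

We may restrict attention to trials in which $(\tau,d)$ depends only on the signals and on independent randomization. Indeed, when $\pi_a+\pi_b=1$ the coin tosses are independent of the signals, so every trial is equivalent there to one of this form. For a trial of this form, $R$ depends on $\Delta$ alone.

**Proposition 9** *There is a constant $C$ such that for all $\delta\ge1/2$,*
$$V^T-C\varepsilon^{2/3}\ln(1/\varepsilon)\le V^A\le V^T+C\varepsilon\ln(1/\varepsilon).$$

**Proof.** *Upper bound.* Take a trial $(\tau,d)$ with maximal regret at most $V^T+\varepsilon$. First give the decision-maker a seed that she remembers. It consists of the randomization used by the trial and of independent fair signs $k_1,k_2,\dots$. Let her play
$$\sigma_1=k_1,\qquad\sigma_{n+1}=k_{n+1}(2x_n-1)\ \text{ for }n\le\tau,\qquad\sigma_n=d\ \text{ for }n\ge\tau+2 .$$
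The signs act as a one-time pad. Up to round $\tau+1$ each action is a fair coin toss independent of the past. Yet the seed and the actions determine $x_1,..,x_\tau$, and hence $\tau$ and $d$. So each value of the seed defines a deterministic action memory rule. The mixture of these rules has $J=E[\delta^{\tau+1}d]$ and regret at most $V^T+2\varepsilon$.

Next we shorten the seed, in the spirit of Newman (1991). Let $n=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$. Truncating $J$ after $n$ rounds changes it by at most $\varepsilon$. For each seed the truncation is one of finitely many polynomials in $(\pi_a,\pi_b)$ of degree less than $n$. By Carathéodory's theorem, some mixture of at most $n^2+1$ seeds has the same truncated $J$ in every Bernoulli problem.

Let the first $m=\lceil\log_2(n^2+1)\rceil$ actions spell out the label of a seed drawn from this mixture. Each digit is drawn conditional on the earlier digits, and payoffs are ignored. Afterwards follow the rule with that label. The resulting rule has action memory and needs no seed. Its regret is at most $V^T+(m+3)\varepsilon$.

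*Lower bound.* Consider problems with $\pi_a+\pi_b=1$ and a deterministic action memory rule $f$. Call round $n+1$ *responsive* if $f(h,0)\ne f(h,1)$, where $h=(a_1,..,a_n)$. Call all other rounds, including the first, *blind*.

In a responsive round $\sigma_{n+1}=\pm\xi_n$, with the sign determined by $h$. We then say that $\xi_n$ is *read*. Since $h$ is independent of $\xi_n$, the signals read are successive terms of an i.i.d. sequence with mean $\Delta$. All actions are functions of the signals read so far.

Number the blind rounds $k=0,1,\dots$. Let $\tau_k$ be the number of signals read before blind round $k$, with $\tau_k=\infty$ if that round never comes. Let $d_k$ be the action chosen in it. Then $(\tau_k,d_k)$ is a stopping time and a decision for the sequence of signals read.

Draw $k$ independently with probability $\varepsilon\delta^k$ and set $(\tau,d)=(\tau_k,d_k)$. This defines a trial. Blind round $k$ is round $\tau_k+k+1$, so the blind rounds contribute exactly $E[\delta^\tau d]$ to $J$. The responsive rounds have expected total weight $1-E\delta^\tau$, and in each of them the conditional mean of $\sigma$ is $\pm\Delta$. By (5),
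$$L_f\ge R-\tfrac12\Delta^2(1-E\delta^\tau)\ge(1-|\Delta|)R .$$
Averaging over $f$, an action memory rule with maximal regret $v$ yields a trial with $R\le v/(1-|\Delta|)$ whenever $|\Delta|<1$.

It remains to deal with large $|\Delta|$. Let $\eta=\varepsilon^{1/6}$ and $m=\lceil8\eta^{-2}\ln(1/\varepsilon)\rceil$. Observe $m$ signals first. If their average is at least $\eta/2$ in absolute value, stop and follow its sign. Otherwise run the above trial on new signals.

By Hoeffding's inequality, the average deviates from $\Delta$ by $\eta/2$ or more in a given direction with probability at most $\varepsilon$. So regret is at most $(m+1)\varepsilon$ if $|\Delta|>\eta$, and at most $(m+1)\varepsilon+v/(1-\eta)$ otherwise. Hence
$$V^A\ge V^T-\eta V^T-(m+1)\varepsilon.$$
Finally $V^T=O(\sqrt\varepsilon)$ by Proposition 10 below. ■

### 4.2 The Cost of Forgetting

For $\theta,x>0$ define
$$r(\theta,x)=\frac\theta2\left(1-\frac{\sinh\theta x}{\cosh\left(x\sqrt{\theta^2+2}\right)}\right),\qquad\kappa_-=\sup_\theta\inf_xr,\qquad\kappa_+=\inf_x\sup_\theta r .$$
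Note that $r(\theta,x)\to x/2$ as $\theta\to\infty$, so $\kappa_+$ is finite.

**Proposition 10** *As $\delta\to1$,*
$$0.335<\kappa_-\le\liminf V^T/\sqrt\varepsilon\le\limsup V^T/\sqrt\varepsilon\le\kappa_+ .$$

Numerically $\kappa_-\approx0.3358$ and $\kappa_+\approx0.3360$. These two evaluations are not used in any proof.

**Proof.** We use the martingale method of Beibel and Lerche (1997). For $\Delta\in(0,1)$ define $0<\alpha<\gamma$ by $\tanh\alpha=\Delta$ and $\cosh\gamma=(\cosh\alpha)/\delta$. Let $Y_n=\xi_1+\dots+\xi_n$ and let $E_0$ refer to fair signals. The likelihood ratio of $\pm\Delta$ against fair signals is $e^{\pm\alpha Y_n}/\cosh^n\alpha$. So
$$\frac{R(\Delta)+R(-\Delta)}2=\frac\Delta2\left(1-E_0\left[\frac{d\sinh\alpha Y_\tau}{\cosh^\tau\gamma};\ \tau<\infty\right]\right).$$
Since $\cosh(\gamma Y_n)/\cosh^n\gamma$ is a positive martingale with mean one, the expectation is at most $\max_{x\ge0}\sinh(\alpha x)/\cosh(\gamma x)$. This maximum is a continuous function of $\alpha/\gamma\in(0,1)$. For $\Delta=\theta\sqrt\varepsilon$ we have $\alpha/\gamma\to\theta/\sqrt{\theta^2+2}$. This gives the lower bound $\kappa_-$.

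For the upper bound, stop when $|Y_n|$ reaches $m=\lceil x/\sqrt\varepsilon\rceil$ and follow the sign of $Y_n$. Optional stopping gives
$$R(\pm\Delta)=\frac\Delta2\left(1-\frac{\sinh\alpha m}{\cosh\gamma m}\right).$$
If $\Delta/\sqrt\varepsilon\to\theta<\infty$, then $R/\sqrt\varepsilon\to r(\theta,x)$. If $\Delta/\sqrt\varepsilon\to\infty$, use $(\gamma-\alpha)\Delta\le\ln(1/\delta)$, which follows from convexity of $\ln\cosh$. It gives
$$R\le\frac\Delta2\left((\gamma-\alpha)m+2e^{-2\alpha m}\right)\le\left(\frac x2+o(1)\right)\sqrt\varepsilon .$$
The case $\Delta=1$ follows by continuity. So $\limsup V^T/\sqrt\varepsilon\le\sup_\theta r(\theta,x)$ for every $x$.

Finally take $\theta=2$. The logarithmic derivative of $\sinh(2x)/\cosh(\sqrt6x)$ is $2\coth2x-\sqrt6\tanh\sqrt6x$. It is decreasing, lies in $(0,0.01)$ at $x=0.68$, and is negative at $x=0.69$. At $x=0.68$ the ratio itself is below $0.6645$. So the ratio is always below $0.665$, and $\kappa_->0.335$. ■

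Combining Propositions 9 and 10 with Proposition 12 in the appendix gives our second main result.

**Corollary 11** *As $\delta\to1$ we have $V^A/V^T\to1$, and*
$$\limsup\frac V{\sqrt{1-\delta}}<\frac13<\kappa_-\le\liminf\frac{V^A}{\sqrt{1-\delta}}\le\limsup\frac{V^A}{\sqrt{1-\delta}}\le\kappa_+ .$$

## 5 Conclusion

A record of choices is a perfect substitute for a record of payoffs exactly when $\delta\le(\sqrt{17}-3)/2$. For larger discount factors no length of record attains minimax regret. A patient decision-maker can store every payoff at no extra cost while she is randomizing evenly, but she stores nothing while she keeps to her favorite action. To first order, the best she can do is to run a trial and then commit.

Three questions remain. We have not closed the small gap between $\kappa_-$ and $\kappa_+$. The bound $1/3$ for perfect memory was chosen to allow a short proof and understates the cost of forgetting: a rough numerical evaluation of the rule in the appendix, with $1/4$ in place of $3/16$, suggests a constant near $0.27$. Finally, with three or more actions payoffs can be stored by moving among several promising actions, and we do not know what then replaces the trial.

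## A An Index Rule with Perfect Memory

The rule below belongs to the family of regularized greedy rules studied by Zhou et al. (2026), who also work with minima of the index and exponential martingales. We need a bound that is uniform over all problems under discounting.

**Proposition 12** $\limsup_{\delta\to1}V/\sqrt\varepsilon<1/3$.

**Proof.** Consider a Bernoulli problem with means $p>q$. Let $\beta=3/(16\sqrt\varepsilon)$. An action with $S_n$ successes in $n$ choices has index $(S_n+\beta)/n$, which is infinite for $n=0$. Always choose an action with the highest index.

*Reduction to two independent variables.* For each action draw its payoffs in advance, and mark each of its choices independently with probability $\varepsilon$. Regret is $p-q$ times the probability that the first marked choice belongs to the worse action. For the action with mean $\pi$, let $Z_\pi$ be its lowest index before its own first marked choice. The variables $Z_p$ and $Z_q$ are independent.

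If the worse action reaches its mark first, then each of its indices up to that point was at least the current index of the better action. So
$$L\le(p-q)P(Z_q\ge Z_p).$$

*The distribution of $Z_\pi$.* We have $P(Z_\pi\le\ell)=E\delta^{\tau}$, where $\tau=\min\{n:\ell n-S_n\ge\beta\}$. For $\gamma>0$ put
$$\ell_\pi(\gamma)=\frac{\ln(1/\delta)}\gamma+g_\pi(\gamma),\qquad g_\pi(\gamma)=-\frac1\gamma\ln(1-\pi+\pi e^{-\gamma}).$$
The function $g_\pi(\gamma)$ is the average over $[0,\gamma]$ of the exponentially tilted mean, whose derivative is minus a variance. Hence $-1/8\le g_\pi'\le0$, and $\ell_\pi$ is strictly decreasing. Also $\partial g_\pi/\partial\pi\ge e^{-\gamma}$.

For $\ell=\ell_\pi(\gamma)$, the process $\delta^ne^{\gamma(\ell n-S_n)}$ is a martingale. It is bounded up to $\tau$ and tends to zero if $\tau=\infty$. Therefore
$$e^{-\gamma(\beta+\ell)}\le P(Z_\pi\le\ell)\le e^{-\gamma\beta}.$$

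Let $E_1,E_2$ be independent standard exponential variables. It follows that $Z_p$ is stochastically larger than $\ell_p(E_1/\beta)$, and that $\min\{Z_q,2\}$ is stochastically smaller than $\ell_q(E_2/(\beta+2))$. Moreover $P(Z_\pi>2)\le\varepsilon(\beta+1)$, so both variables exceed $2$ with probability $O(\varepsilon)$. The density of $E_2/(\beta+2)$ is at most $1+2/\beta$ times that of $E_2/\beta$. With $\gamma_i=E_i/\beta$ we obtain
$$P(Z_q\ge Z_p)\le(1+2/\beta)\,P\big(\ell_q(\gamma_2)\ge\ell_p(\gamma_1)\big)+O(\varepsilon).$$

On the event on the right we have $\gamma_2<\gamma_1$ and
$$(p-q)e^{-\gamma_2}\le\ell_p(\gamma_2)-\ell_p(\gamma_1)\le\frac{\ln(1/\delta)}{\sqrt\varepsilon}\,U,\qquad U=(E_1-E_2)\left(\frac3{16E_1E_2}+\frac23\right).$$
Except with probability $\varepsilon$, we have $\gamma_2\le\ln(1/\varepsilon)/\beta=o(1)$. So, uniformly in $p$ and $q$,
$$L\le(1+o(1))\sqrt\varepsilon\,\sup_{\theta>0}\theta P(U\ge\theta)+O(\varepsilon).$$

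*The constant.* The sum $s=E_1+E_2$ has density $se^{-s}$. It is independent of $u=(E_1-E_2)/s$, which is uniform on $(-1,1)$. In these variables
$$U=\frac{3u}{4s(1-u^2)}+\frac{2su}3,$$
which is increasing in $u$. Hence
$$\theta P(U\ge\theta\mid s)\le\max_{0\le u\le1}\left\{\frac{3u}{8s(1+u)}+\frac{su(1-u)}3\right\}.$$
Write $u=\frac12+w$. Then $u(1-u)=\frac14-w^2$ and $\frac u{1+u}\le\frac13+\min\{\frac16,\frac{4w}9\}$. So the maximum is at most
$$\frac1{8s}+\frac s{12}+\frac1{16s}\min\left\{1,\frac1{3s^2}\right\}.$$
Since $\int_1^\infty s^{-2}e^{-s}ds\le1/(2e)$, we have
$$\int_0^\infty\min\left\{1,\frac1{3s^2}\right\}e^{-s}ds\le(1-e^{-2/3})+\frac34(e^{-2/3}-e^{-1})+\frac1{6e}<0.66 .$$
Integrating over $s$ gives $\theta P(U\ge\theta)\le\frac18+\frac16+\frac{0.66}{16}<\frac13$. ■
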